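\documentclass[11pt,letterpaper]{article}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\wt}{\textnormal{wt}}

\begin{document}

\title{\textbf{A Padding Proof of the Dual-Code Bounds \\ on Concurrent Data Recovery}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The service rate region of a linear storage scheme collects the data access rates that its servers can sustain at the same time. For servers of equal capacity, Alfarano, Ravagnani, and Soljanin proved two dual distance outer bounds on this region. The first assumes a systematic generator matrix and the second does not. We obtain both from a one-paragraph count in which dummy servers pad the small recovery sets up to a prescribed size. The count does not split the requests by recovery set size, and it does not require the recovery sets to be minimal.
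\end{abstract}

\bigskip

\section{Introduction}

A coded storage system keeps $n$ linear combinations of $k$ data objects on $n$ servers, as prescribed by a generator matrix $G$. A request for an object may go to any set of servers from which the object can be decoded, and each server handles requests at a limited rate. The vectors of request rates that can be met in this way form the \emph{service rate region}. See~\cite{survey} for an overview.

A basic way to bound this region is to compare the total load of the servers with their total capacity. Akta\c{s} et al.\ did so for systematic MDS codes~\cite[Theorem~1]{allerton}. Alfarano, Ravagnani, and Soljanin~\cite{ARS} extended the method to other codes. Their First Dual Distance Bound applies when $G$ is systematic. Their main result, the Second Dual Distance Bound~\cite[Theorem~4.11]{ARS}, drops this assumption. Later work gave outer bounds based on knapsack polytopes~\cite{polytope}, as well as dual distance bounds for a single object~\cite{LSdesigns} and for a subset of the objects~\cite{YCB}.

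The proofs of the dual distance bounds in~\cite{ARS,LSdesigns,YCB} share a plan. They establish a gap between the smallest recovery sets and the remaining ones, split each request rate across that gap, and estimate the two parts. In general the gap exists only among inclusion-minimal recovery sets, so the requests must first be moved to those sets.
\\[0.5ex]
\textbf{Our contribution.}
We give a shorter proof of both bounds of~\cite{ARS}, under their original hypotheses and for every recovery system. We add dummy servers until each request for the $i$th object visits at least $b_i$ servers, where $b_i$ is a threshold that we may choose. Comparing load with capacity in the enlarged system then gives the desired inequality directly. One choice of thresholds yields the First Dual Distance Bound and another yields the Second. The proof uses only the definitions.

The comparison of load with capacity is the idea of~\cite{allerton,ARS}. Auxiliary vertices also have a precedent: the recovery graphs of~\cite{KKSS} and~\cite[Sec.~II-C]{LSmds} use them to turn singleton recovery sets into edges. Our observation is that padding up to an arbitrary threshold replaces the gap, the splitting, and the reduction to minimal sets.

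Sec.~\ref{sec:model} recalls the model. Sec.~\ref{sec:pad} contains the padding argument and the two Dual Distance Bounds. Sec.~\ref{sec:compare}, on which these proofs do not depend, compares the argument with earlier ones and considers other thresholds. Sec.~\ref{sec:end} concludes.

\section{Coded Systems and Their Service Rates}
\label{sec:model}

We use the model of~\cite{ARS}, with the server capacity normalized to $1$ as in the two theorems to be proved.

\begin{notation}
Fix a prime power $q$, integers $n>k\ge 2$, and a matrix $G\in\F_q^{k\times n}$ of rank~$k$ whose columns $G^1,\ldots,G^n$ are nonzero. Let $e_1,\ldots,e_k$ be the standard basis of $\F_q^k$, written as columns. The matrix $G$ is \textbf{systematic} if $G^i=e_i$ for $1\le i\le k$. A vector $u$ has \textbf{support} $\sigma(u):=\{j\mid u_j\ne0\}$ and \textbf{weight} $\wt(u):=|\sigma(u)|$. For $a\in\R$ we write $a^+:=\max\{a,0\}$.
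\end{notation}

\begin{definition}\label{def:recovery}
The \textbf{recovery vectors} for the $i$th object are the elements of
$$U_i:=\{u\in\F_q^n \mid u_1G^1+\cdots+u_nG^n=e_i\}.$$
A set $R\subseteq\{1,\ldots,n\}$ is a \textbf{recovery set} for the $i$th object if $e_i$ lies in the span of the columns indexed by $R$, that is, if $\sigma(u)\subseteq R$ for some $u\in U_i$. A \textbf{recovery $G$-system} is a tuple $\mR=(\mR_1,\ldots,\mR_k)$ in which each $\mR_i$ is a nonempty family of recovery sets for the $i$th object.
\end{definition}

Each $U_i$ is nonempty because $G$ has rank $k$. Its elements have nonempty support because $e_i\ne0$.

\begin{definition}
The \textbf{service rate region} $\Lambda(\mR,1)$ of a recovery $G$-system $\mR$ consists of the vectors $\lambda=(\lambda_1,\ldots,\lambda_k)\in\R^k$ that admit a \textbf{feasible allocation}. This is a family of real numbers $\lambda_{i,R}\ge0$, indexed by $1\le i\le k$ and $R\in\mR_i$, such that
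\begin{alignat}{2}
\sum_{R\in\mR_i}\lambda_{i,R}&=\lambda_i &\quad&\text{for } 1\le i\le k, \label{c1}\\
\sum_{i=1}^k\ \sum_{R\in\mR_i,\ j\in R}\lambda_{i,R}&\le 1 &&\text{for } 1\le j\le n. \label{c2}
\end{alignat}
Given $\lambda$, we always write $\ell_i:=\min\{\lambda_i,1\}$.
\end{definition}

Here $\lambda_{i,R}$ is the rate of the requests for object $i$ that are sent to $R$, and each of them visits every server in $R$. The \textbf{load} of a server is the total rate of the requests that visit it. Thus~\eqref{c2} says that each of the $n$ servers has load at most $1$.

\begin{example}\label{ex:parity}
For
$$G=\begin{pmatrix}1&0&0&1\\0&1&0&1\\0&0&1&1\end{pmatrix}\in\F_2^{3\times4}$$
we have $U_1=\{(1,0,0,0),(0,1,1,1)\}$. The recovery sets for the first object are $\{2,3,4\}$ and all sets containing $1$.
\end{example}

\section{A Padded Capacity Bound}
\label{sec:pad}

If every request for object $i$ visited at least $b_i$ servers, then adding up the loads would give $\sum_i b_i\lambda_i\le n$. We make this hypothesis true by adding servers.

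\begin{lemma}[Padded Capacity Bound]\label{lem:pad}
Let $\mR$ be a recovery $G$-system and let $\lambda\in\Lambda(\mR,1)$. For all integers $b_1,\ldots,b_k\ge0$,
\begin{equation}\label{eq:pad}
\sum_{i=1}^k b_i\lambda_i\le n+\sum_{i=1}^k D_i\ell_i,
\qquad\text{where } D_i:=\sum_{u\in U_i}(b_i-\wt(u))^+.
\end{equation}
\end{lemma}

\begin{proof}
Fix a feasible allocation. Give each $u\in U_i$ its own $(b_i-\wt(u))^+$ dummy servers, so that object $i$ has $D_i$ of them. Let a request for object $i$ that is sent to $R$ also visit the dummy servers of every $u\in U_i$ with $\sigma(u)\subseteq R$. There is at least one such $u$, so the request visits at least $\wt(u)+(b_i-\wt(u))^+\ge b_i$ servers. Hence the loads add up to at least $\sum_i b_i\lambda_i$. Each of the $n$ real servers still has load at most $1$. A dummy server of $u\in U_i$ has load $\sum_{R\in\mR_i,\,R\supseteq\sigma(u)}\lambda_{i,R}$, which is at most $\lambda_i$ by~\eqref{c1}, and at most $1$ by~\eqref{c2} for any $j\in\sigma(u)$. Hence the loads add up to at most $n+\sum_i D_i\ell_i$.
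\end{proof}

For each of the two theorems, it remains to choose $b_i$ and count the dummy servers.

\subsection{First Dual Distance Bound}

\begin{notation}
The dual of the code generated by $G$ is $\mC^\perp=\{x\in\F_q^n\mid \sum_j x_jG^j=0\}$. Its minimum distance is denoted by $d^\perp$. Since the columns of $G$ are nonzero, $d^\perp\ge2$.
\end{notation}

\begin{theorem}[{First Dual Distance Bound, \cite[Theorem~4.6]{ARS}}]\label{thm:first}
If $G$ is systematic, then for every recovery $G$-system $\mR$ and every $\lambda\in\Lambda(\mR,1)$,
$$\sum_{i=1}^k\Bigl(\min\{\lambda_i,1\}+(d^\perp-1)\max\{0,\lambda_i-1\}\Bigr)\le n.$$
\end{theorem}

\begin{proof}
Take $b_i=d^\perp-1$. The $i$th unit vector of $\F_q^n$ lies in $U_i$. Every other element of $U_i$ differs from it by a nonzero word of $\mC^\perp$, and so has weight at least $b_i$. Thus $D_i=d^\perp-2$. Since $\lambda_i-\ell_i=\max\{0,\lambda_i-1\}$, inequality~\eqref{eq:pad} is the claim.
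\end{proof}

\subsection{Second Dual Distance Bound}

From now on $G$ need not be systematic. The following parameters are those of~\cite{ARS}.

\begin{notation}
Let $\mC_i\subseteq\F_q^{n+1}$ be the code generated by $(G\mid e_i)$, and consider the words $x\in\mC_i^\perp$ with $x_{n+1}\ne0$. Let $\delta_i^1$ be the smallest weight that occurs among them, and let $\delta_i^2$ be the next larger one. If only one weight occurs, put $\delta_i^2:=\delta_i^1$. Let $\omega_i$ be the number of these words that have weight $\delta_i^1$, divided by $q-1$.
\end{notation}

\begin{theorem}[{Second Dual Distance Bound, \cite[Theorem~4.11]{ARS}}]\label{thm:second}
For every recovery $G$-system $\mR$ and every $\lambda\in\Lambda(\mR,1)$,
$$\sum_{i=1}^k\Bigl((\delta_i^2-1)(\lambda_i-\omega_i\ell_i)+(\delta_i^1-1)\,\omega_i\ell_i\Bigr)\le n.$$
\end{theorem}

\begin{proof}
Take $b_i=\delta_i^2-1$. The words of $\mC_i^\perp$ with nonzero last entry are exactly the $q-1$ nonzero multiples of each vector $(u,-1)$ with $u\in U_i$. So $\omega_i$ elements of $U_i$ have weight $\delta_i^1-1$, and any others have weight at least $b_i$. Thus $D_i=\omega_i(\delta_i^2-\delta_i^1)$, and inequality~\eqref{eq:pad} is the claim.
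\end{proof}

\section{Earlier Proofs and Other Thresholds}
\label{sec:compare}

\subsection{The Steps That Padding Replaces}

The proof of Theorem~\ref{thm:second} in~\cite{ARS} starts from the Total Capacity Bound $\sum_{i,R}|R|\lambda_{i,R}\le n$ and from a description of recovery sets by dual codewords~\cite[Lemma~4.1 and Proposition~4.10]{ARS}. It splits the sum according to whether $|R|=\delta_i^1-1$, replaces every larger size by $\delta_i^2-1$, eliminates the rate carried by the larger sets, and bounds the rate carried by the smallest ones~\cite[(6)--(8)]{ARS}.

The replacement assumes that no recovery set in use has size strictly between $\delta_i^1-1$ and $\delta_i^2-1$. This is true of minimal recovery sets, each of which is the support of a recovery vector. It can fail for the general systems allowed in the theorem.

\begin{example}
In Example~\ref{ex:parity} we have $\delta_1^1=2$ and $\delta_1^2=d^\perp=4$, while $\{1,2\}$ is a recovery set for the first object. Put $\lambda_{1,\{1,2\}}=1$ and set all other rates to zero. The total load is $2$, but the replacement would bound it from below by $3$. The same set contradicts~\cite[Corollary~4.5]{ARS} as stated, which is the size estimate behind the original proof of Theorem~\ref{thm:first}. In the padded system with $b_1=3$, a request sent to $\{1,2\}$ also visits the two dummy servers of $(1,0,0,0)$, and needs no separate treatment.
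\end{example}

The original proofs can be completed by first moving all requests to minimal recovery sets, using~\cite[Propositions~3.1 and~3.3]{ARS}. Lemma~\ref{lem:pad} works with the given allocation, so this reduction disappears along with the splitting and the elimination. It also serves both theorems. In~\cite{ARS}, the first has its own computation, and a further argument~\cite[Proposition~4.14]{ARS} deduces it from the second when $d^\perp\ge3$.

\subsection{Other Choices of Threshold}

\begin{remark}
Let $I\subseteq\{1,\ldots,k\}$, and let $a_i$ be the least weight in $U_i$, which is also the least size of a recovery set for object $i$. Take $b_i=\max\{a_i,d^\perp-a_i\}$ for $i\in I$, and $b_i=0$ otherwise. Distinct elements of $U_i$ differ in at least $d^\perp$ positions. So once an element of weight $a_i$ is set aside, all others have weight at least $b_i$. Hence $D_i=b_i-a_i$ for $i\in I$, and~\eqref{eq:pad} gives
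$$\sum_{i\in I}b_i\lambda_i\le n+\sum_{i\in I}(b_i-a_i).$$
This is~\cite[Theorem~1]{YCB}. The case $|I|=1$ is the upper bound in~\cite[Theorem~1]{LSdesigns}.
\end{remark}

The thresholds may also depend on $\lambda$. This gives a bound in terms of the weight distributions of the sets $U_i$, close in spirit to the knapsack bounds of~\cite[Sec.~5.2]{polytope}.

\begin{corollary}\label{cor:best}
Let $N_i(t)$ be the number of elements of $U_i$ of weight at most $t$. For every recovery $G$-system $\mR$ and every $\lambda\in\Lambda(\mR,1)$,
\begin{equation}\label{eq:best}
\sum_{i=1}^k\sum_{t=0}^{n-1}\bigl(\lambda_i-N_i(t)\bigr)^+\le n.
\end{equation}
\end{corollary}

\begin{proof}
For any threshold we have $D_i=\sum_{t=0}^{b_i-1}N_i(t)$, since this sum counts each $u\in U_i$ exactly $(b_i-\wt(u))^+$ times. As $N_i$ is nondecreasing, the values $0\le t<n$ with $N_i(t)<\lambda_i$ are those with $t<b_i$, for some $0\le b_i\le n$. Apply~\eqref{eq:pad} with these thresholds and use $\ell_i\le1$.
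\end{proof}

For $\lambda_i\ge0$ and every integer $N\ge0$ we have $\lambda_i-N\ell_i\le(\lambda_i-N)^+$. On nonnegative vectors, \eqref{eq:best} therefore implies~\eqref{eq:pad} for all thresholds $b_i\le n$, and in particular it implies both Dual Distance Bounds. It can be strictly stronger than the second.

\begin{example}[First-Order Reed--Muller Code]\label{ex:rm}
Let $G\in\F_2^{4\times8}$ have as its columns the eight vectors with last entry $1$, as in~\cite[Example~4.12]{ARS}. The service rates of these codes are studied in~\cite{KKS}. The weights in $U_1$ are $2,4,6$, with multiplicities $4,8,4$. Those in $U_4$ are $1,3,5,7$, with multiplicities $1,7,7,1$. When $\lambda_2=\lambda_3=0$, Theorem~\ref{thm:second} becomes
$$4\lambda_1+3\lambda_4\le 8+8\ell_1+2\ell_4.$$
The point $(1,0,0,4)$ satisfies this inequality. It violates~\eqref{eq:best}, whose left-hand side there is $2+(4+3+3)=12$.

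Corollary~\ref{cor:best} still does not determine the region. Every recovery set for object $1$ or object~$4$ uses one of the four columns on which the linear form $y\mapsto y_1+y_4$ is nonzero, so $\lambda_1+\lambda_4\le4$ on the region. The point $(7/2,0,0,1)$ violates this inequality and satisfies~\eqref{eq:best}.
\end{example}

\section{Conclusions and Future Work}
\label{sec:end}

Each Dual Distance Bound says that the total load of a padded system is at most its total capacity. In the Second Bound, $\delta_i^2-1$ is the size to which the recovery sets are padded, $\omega_i(\delta_i^2-\delta_i^1)$ is the number of dummy servers added, and $\ell_i$ bounds the load of each of them. The count ignores how the supports of different recovery vectors overlap, and Example~\ref{ex:rm} shows that it need not be sharp. A natural next step is to let overlapping recovery vectors share their dummy servers, and to ask for which matrices the resulting inequalities describe the whole region.

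\bigskip

\end{document}
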